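# HOW CLOSE TO RANK ONE MUST AN EXACTNESS CERTIFICATE BE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multiplier relaxation is known to be exact if it has a dual certificate of rank one. We determine how far this principle extends to certificates that are only close to rank one, for the complex structured singular value of an optimally scaled matrix. A relative relaxation gap below $g\le 1/2$ is guaranteed if the sum of the non-dominant eigenvalues of the certificate, divided by the largest one, stays below some tolerance. For block structures that are not always exact, and up to factors depending only on the number of blocks, the best tolerance is $g$ without repeated blocks, $g^2/\log^2 n$ for one repeated block of size $n\ge g^{-2}$, and $g/n$ for several repeated blocks of maximal size $n$. Explicit rank two certificates show that none of these orders can be improved. For three real parameters no positive tolerance exists.

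**Keywords:** Structured singular value, exactness verification, numerical rank, KYP Lemma, semidefinite duality

## 1. INTRODUCTION

Multiplier relaxations turn robustness analysis into semidefinite programming, at the price of conservatism. They are always exact only for a few small block structures (Doyle, 1982; Packard and Doyle, 1993; Meinsma *et al.*, 1997), and in general their gap is unbounded (Treil, 2000). For an individual instance, Scherer (2003) showed that a dual certificate of rank one proves exactness. Related rank and solvability tests have since been developed for wider classes of relaxations (Scherer, 2005; Ebihara *et al.*, 2009).

These tests are algebraic, whereas in computations one has to decide which eigenvalues are negligible. This decision can be delicate (Kočvara, 2026). If the second eigenvalue of a certificate is small but not zero, the rank one test gives no information. We are not aware of an earlier sharp estimate of the gap in this situation.

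This paper provides such estimates for complex norm-bounded blocks, together with examples that match them. The answer depends on whether there are no, one, or several repeated blocks. The most surprising case is that of one repeated block, which arises when frequency is eliminated with the KYP Lemma. The tolerance then cannot be chosen independently of the state dimension $n$, but it decays only like $1/\log^2 n$.

## 2. CERTIFICATES AND THEIR DEFECT

Let $\boldsymbol\Delta$ be the set of all $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_m)$ with complex square blocks of size $n_k$. The block $\Delta_k$ is full for $k\in K_f$, and $\Delta_k=\delta_kI$ with $n_k\ge2$ for $k\in K_r$. With the spectral radius $\rho$, the structured singular value is
$$\mu(H)=\max\{\rho(\Delta H):\ \Delta\in\boldsymbol\Delta,\ \|\Delta\|\le1\}.$$
Hence $1/\mu(H)$ is the smallest norm of some $\Delta\in\boldsymbol\Delta$ that makes $I-\Delta H$ singular. A performance channel counts as a full block and a discrete-time frequency variable as a repeated block. Gaps refer to scaling all blocks simultaneously.

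The standard relaxation minimizes $\gamma$ subject to $H^*SH\le\gamma^2S$ for some $S>0$ that commutes with $\boldsymbol\Delta$. We assume throughout that the optimum is positive and attained, and we replace $H$ by $S^{1/2}HS^{-1/2}/\gamma$. Then $\|H\|\le1$, and optimality is certified by some nonzero $M\ge0$ with
$$[HMH^*]_{kk}=M_{kk}\ \ (k\in K_r),\qquad \mathrm{Tr}[HMH^*]_{kk}=\mathrm{Tr}\,M_{kk}\ \ (k\in K_f).\tag{1}$$
Duality gives (1) with $\ge$, and equality follows from $\mathrm{Tr}(HMH^*)\le\mathrm{Tr}\,M$. We call $(H,M)$ a *certified pair* if $\|H\|\le1$ and the nonzero $M\ge0$ satisfies (1). The relaxation then has the value one, and its gap is $1-\mu(H)$.

With the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $M$, define the *defect*
$$\varepsilon(M)=(\lambda_2+\lambda_3+\cdots)/\lambda_1 .$$
It has to be measured in optimally scaled coordinates. Otherwise one could make it arbitrarily small by inflating a scalar block with $M_{kk}\neq0$. For a given block structure the *tolerance* is
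$$\tau(g)=\min\big\{1,\ \inf\{\varepsilon(M):\ (H,M)\text{ certified},\ \mu(H)\le1-g\}\big\}.$$
This is the largest threshold in $[0,1]$ for which $\varepsilon(M)<\tau(g)$ guarantees a gap below $g$.

If the first block is repeated, we partition $H$ accordingly into $A,B,C,D$ and put $G(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$. We have $\rho(A)\le\mu(H)$ and
$$\det\big(I-\mathrm{diag}(\lambda I,\Delta')H\big)=\det(I-\lambda A)\,\det\big(I-\Delta'G(\lambda)\big).\tag{2}$$
If $\|H\|\le1$ and $\rho(A)<1$, then $\|G\|\le1$ on the closed unit disk. A vector $\mathrm{col}(\xi,s)$ is called a *mode* of frequency $\lambda$, $|\lambda|=1$, if
$$H\,\mathrm{col}(\xi,s)=\mathrm{col}(\bar\lambda\xi,t)\quad\text{with}\quad\|t\|=\|s\|.$$
Finally, the Blaschke factor $b_a(\lambda)=(\lambda-a)/(1-\bar a\lambda)$, $|a|<1$, satisfies
$$\max_{|\lambda|\le r}|b_a(\lambda)|=\frac{r-|a|}{1-r|a|}\qquad\text{for }1\le r<1/|a|.\tag{3}$$

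## 3. WHEN ARE RELAXATIONS ALMOST EXACT?

Our first result holds for all complex block structures and reduces to the rank one test for $\varepsilon=0$. Let $\nu=|K_f|+\sum_{k\in K_r}n_k$.

*Theorem 1.* Every certified pair with defect $\varepsilon$ satisfies
$$\mu(H)\ge\frac{1-\nu\varepsilon}{1+\nu\varepsilon}.$$
For each $\nu\ge5$ and $a\in[0,1)$ there are a block structure and a certified pair with $\mu(H)=a$ for which this fails if $\nu$ is replaced by $\nu-4$.

**Proof.** The second statement is Example 1 in Section 4. For the first we may assume $\mu:=\mu(H)<1$ and
$$M=xx^*+E,\qquad \|x\|=1,\quad E\ge0,\quad \mathrm{Tr}\,E=\varepsilon,\qquad z:=Hx.\tag{4}$$
For a set $J$ of blocks, let $x_J$ be the corresponding part of $x$ and $\nu_J$ the contribution of $J$ to $\nu$. We show
$$\|x_J\|^2\le\varepsilon\,\nu_J\,\frac{1+\mu}{1-\mu},\tag{5}$$
which is the claim if $J$ comprises all blocks.

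For $k\in K_f$ choose unit vectors $P_k,Q_k$ of which $x_k,z_k$ are multiples, and let $P_k=Q_k=I$ for $k\in K_r$. With the block-diagonal isometries $P,Q$, pass from $H,x,z$ to $\hat H=Q^*HP$, $P^*x$, $Q^*z$, keeping the names of the vectors. This compression turns full blocks into scalars and preserves $z=\hat Hx$. It does not increase $\mu$, because $\rho(\Delta Q^*HP)=\rho(P\Delta Q^*H)$.

The numbers $\varepsilon_k=\mathrm{Tr}[HEH^*]_{kk}$ have sum at most $\varepsilon$, and (1) implies $x_kx_k^*\le z_kz_k^*+\varepsilon_kI$ for all $k$. Thus $x_k$ is the image under $(z_k\ \ \sqrt{\varepsilon_k}I)$ of a vector of norm at most one (Douglas, 1966). This means
$$x_k=\delta_kz_k+\sqrt{1-|\delta_k|^2}\,\sigma_k\qquad\text{with }|\delta_k|\le1,\ \ \|\sigma_k\|^2\le\varepsilon_k.$$
For $\Delta=\mathrm{diag}(\delta_kI)$ and $T=\Delta\hat H$ we obtain
$$(I-T)xx^*(I-T)^*\le\varepsilon(I-\Delta\Delta^*)\le\varepsilon(I-TT^*).$$
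With $R=(I-T)^{-1}$ this reads $xx^*\le\varepsilon(R+R^*-I)$.

Let $J'$ be the complement of $J$. Then $R_{JJ}=(I-T_J)^{-1}$ for $T_J=T_{JJ}+T_{JJ'}(I-T_{J'J'})^{-1}T_{J'J}$. For $|\zeta|<1/\mu$ the matrix $I-\mathrm{diag}(\zeta I_J,I_{J'})T$ is nonsingular, and so is its Schur complement $I-\zeta T_J$. Therefore the $\nu_J$ eigenvalues $t_l$ of $T_J$ satisfy $|t_l|\le\mu$. Now (5) follows from
$$\|x_J\|^2\le\varepsilon\,\mathrm{Tr}(R_{JJ}+R_{JJ}^*-I)=\varepsilon\sum_l\mathrm{Re}\,\frac{1+t_l}{1-t_l}.\qquad\blacksquare$$

The relaxation is always exact if $2|K_r|+|K_f|\le3$ (Packard and Doyle, 1993). Our main result concerns the remaining structures. We write $\asymp$ for equality up to positive factors that depend only on the number $m$ of blocks.

*Theorem 2.* Let $2|K_r|+|K_f|\ge4$ and $0<g\le1/2$, and let $n$ be the largest size of a repeated block.

- If $|K_r|=0$ then $\tau(g)\asymp g$.
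- If $|K_r|=1$ and $n\ge g^{-2}$ then $\tau(g)\asymp g^2/\log^2n$. The lower bound holds for all $n\ge2$.
- If $|K_r|\ge2$ then $\tau(g)\asymp g/n$.

**Proof.** The upper bounds are Examples 2–4 in Section 4. For the lower bounds, take a certified pair with $\mu(H)\le1-g$, normalized as in (4).

• Theorem 1 gives $\varepsilon\ge g/(2\nu)$. This settles the first item, where $\nu=m$, and the third, where $\nu\le mn$.

• Let the first block be the only repeated one. By Lemma 3, $M$ is a sum of dyads of modes $\mathrm{col}(\xi_l,s_l)$, with frequencies $\lambda_l$ and outputs $t_l$. Put $d_l=\|\xi_l\|^2$ and $\varphi=\sum_l\|s_l\|^2$. By (5) for $J=K_f$, the full blocks carry little weight:
$$\varphi\le2m\varepsilon/g+\varepsilon\le3m\varepsilon/g,\qquad\sum_ld_l\ge1-\varphi.\tag{6}$$

Next we show that the frequencies cluster. By (1) the trace norm of $x_1x_1^*-z_1z_1^*$ is at most $2\varepsilon$. This norm equals
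$$\sqrt{(\|x_1\|^2+\|z_1\|^2)^2-4|x_1^*z_1|^2}\ \ge\ \|x_1\|^2+\|z_1\|^2-2|x_1^*z_1|=\min_{|\delta|=1}\|x_1-\delta z_1\|^2 .$$
Multiplying $H$ by a unimodular number changes neither (1) nor $\mu$. We can hence assume from the outset that $\|x_1-z_1\|^2\le2\varepsilon$. Then
$$\sum_ld_l|1-\lambda_l|^2=\mathrm{Tr}[(I-H)M(I-H)^*]_{11}\le2\varepsilon+4\varepsilon=6\varepsilon.\tag{7}$$

Lemma 4 provides a radius $\eta\asymp g/\log n$ with $\eta\le g$, a constant $K\ge1$ depending only on $m$, and a real $\Psi=\mathrm{diag}(\psi_kI)_{k\in K_f}$ such that
$$\|e^{\Psi}G(e^\zeta)e^{-\Psi}\|\le K\qquad\text{for all complex }|\zeta|\le\eta.\tag{8}$$
By Lemma 5, each mode then satisfies
$$t_l^*\Psi t_l-s_l^*\Psi s_l-\|s_l\|^2\log K\le d_l\Big(\frac{16|1-\lambda_l|^2}{\eta}-\frac\eta3\Big).\tag{9}$$
Upon summation over $l$, the terms with $\Psi$ cancel by (1). With (6) and (7) we arrive at
$$\frac\eta3\le\varphi\,(1+\log K)+\frac{96\varepsilon}{\eta}\le\big(3m(1+\log K)+96\big)\frac{\varepsilon}{\eta}.$$
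Thus $\varepsilon$ is at least a constant multiple of $\eta^2\asymp g^2/\log^2n$. ∎

The closest earlier estimate we know is that of Davies and Simon (2006). They prove $\mathrm{dist}(1,\mathrm{spec}\,T)\le\cot(\frac{\pi}{4\nu})\|x-Tx\|$ for $\nu\times\nu$ contractions $T$ and unit vectors $x$. Applied to the dominant eigenvector of $M$, this bounds the gap by a multiple of $\nu\sqrt\varepsilon$, which gives a tolerance of order $g^2/\nu^2$. We have borrowed their use of $R+R^*-I\ge0$. The linear dependence on $\varepsilon$ comes from choosing $\Delta$ so that the residual lies in the range of $(I-\Delta\Delta^*)^{1/2}$.

The decomposition into modes is the argument behind the KYP Lemma in (Rantzer, 1996; Scherer, 2003). Lemma 5 uses interpolation in the manner of Stein (1956). Cycle estimates like Lemma 6 are due to Rump (2003), and we include a short proof of the weak form that we need.

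## 4. EXAMPLES

All certificates in this section have rank two. Padding $H$ and $M$ with zeros changes neither $\mu$ nor $\varepsilon$, so Examples 2–4 extend to more and larger blocks. For $0\le a<1$ we abbreviate $c=(1+a)/(1-a)$. Then $b_a(\pm1)=\pm1$, $b_a'(1)=c$ and $b_a'(-1)=1/c$.

**Example 1: The constant in Theorem 1.** Let $L=\nu-4$ and $\Delta=\mathrm{diag}(\delta_1,\delta_2,\delta_1,\delta_2,\delta_5,\dots,\delta_\nu)$. Up to a permutation, these are two repeated and $L$ scalar blocks. With $b=\sqrt{1-a^2}$ and $y_0=(w_3-w_4)/\sqrt2$, define $z=Hw$ by
$$z_{4+j}=aw_{4+j}+by_{j-1},\qquad y_j=bw_{4+j}-ay_{j-1}\qquad(j=1,\dots,L),$$
$$z_1=z_2=y_L/\sqrt2,\qquad z_3=w_2,\qquad z_4=w_1.$$
Then $\|z\|^2=\|w\|^2-|w_3+w_4|^2/2$, so $\|H\|\le1$. If $w=\Delta z$, we have $w_3=w_4$ and thus $y_0=0$. If also $a\|\Delta\|<1$, the recursion forces all signals to vanish. Since $H_{55}=a$, we get $\mu(H)=a$.

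Let $x=\mathrm{col}(0,0,\frac1{\sqrt2},-\frac1{\sqrt2},\sqrt c,\dots,\sqrt c)$ and $v=\mathrm{col}(\frac1{\sqrt2},\frac1{\sqrt2},0,\dots,0)$. Their images are
$$Hx=\mathrm{col}(\tfrac1{\sqrt2},\tfrac1{\sqrt2},0,0,\sqrt c,\dots,\sqrt c),\qquad Hv=\mathrm{col}(0,0,\tfrac1{\sqrt2},\tfrac1{\sqrt2},0,\dots,0).$$
Hence $M=xx^*+vv^*$ satisfies (1). Its defect is $\varepsilon=1/(1+Lc)$, so $(\nu-4)\varepsilon<(1-a)/(1+a)$, as required.

**Example 2: Four full blocks.** We start from a version of the example of Morton and Doyle (Packard and Doyle, 1993). Let $\omega=e^{2\pi i/3}$, $u_k=\mathrm{col}(1,\sqrt2\omega^k)/\sqrt3$ for $k=1,2,3$, and $u_4=\mathrm{col}(1,0)$. The matrices $u_ku_k^*$ sum to $2I$ and span the Hermitian $2\times2$ matrices. Choose unit vectors $v_k\perp u_k$. Let $W,Z$ be the isometries with rows $u_k^*/\sqrt2$ and $v_k^*/\sqrt2$, and put $H_0=ZW^*$.

If $\mu(H_0)=1$, some unit vector $y$ satisfies $|u_k^*y|=|v_k^*y|$ for all $k$. This means $yy^*=I/2$, which is impossible. Hence there is an absolute constant $t\in(0,1)$ such that $I-\Delta H_0$ is nonsingular for $\|\Delta\|\le(1+t)/(1-t)$.

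On the graph $z=H_0w$ we change the fourth pair of coordinates to
$$w_4'=\frac{w_4+az_4}{\sqrt{1-a^2}},\qquad z_4'=\frac{z_4+aw_4}{\sqrt{1-a^2}}.$$
This preserves $|z_4|^2-|w_4|^2$. The result is therefore the graph of a contraction $H$, and the transformed factor $W'$ defines a certificate $M=W'W'^*$. Its first three diagonal entries are $1/2$ and $M_{44}\ge1/(4(1-a))$. Thus $\varepsilon(M)\le6(1-a)$.

The relation $w_4'=\delta z_4'$ means $w_4=b_a(\delta)z_4$, so (3) gives $\mu(H)\le1/(1+t(1-a))$. For $g\le t/2$ we choose $1-a=2g/t$ and get $\mu(H)\le1-g$ and $\tau(g)\le12g/t$. For $g>t/2$ this bound follows from $\tau\le1$.

The next two examples are specified through $G$. We use the bounded real lemma, a special case of the KYP Lemma (Rantzer, 1996): a real rational $G$ with $\|G\|\le1$ on the closed unit disk has a realization with $\|H\|\le1$ in which the size of $A$ is the McMillan degree and the nonzero eigenvalues of $A$ are the reciprocals of the finite poles.

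In both examples $G(1)e_2=\pm e_1$ and $G(-1)e_1=e_2$. The two corresponding modes $x_+,x_-$ then give a certificate $M=x_+x_+^*+x_-x_-^*$. By Lemma 3 its defect satisfies
$$\varepsilon(M)\le\frac{\|x_-\|^2}{\|x_+\|^2}=\frac{1+|G_{21}'(-1)|}{1+|G_{12}'(1)|}.\tag{10}$$

**Example 3: One repeated and two full blocks.** For even $N\ge2$ define
$$p(\lambda)=\frac{1+\lambda}2+1+2\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)\lambda^l,\qquad q=N+1-p.$$
On the unit circle, $\mathrm{Re}\,p$ is the sum of $|1+\lambda|^2/4$ and the Fejér kernel $|1+\lambda+\dots+\lambda^{N-1}|^2/N\in[0,N]$. Consequently $p(-1)=q(1)=0$ and, on the circle,
$$\mathrm{Re}\,p\ge|1+\lambda|^2/4,\qquad\mathrm{Re}\,q\ge|1-\lambda|^2/4.$$
Summation gives $p'(-1)=3/2$ and $p'(1)=N^2/3+1/6$. This asymmetry will make the defect small.

Since $|p'|\le p'(1)\le N^2$ on the disk, we have $|p|^2\le4N^4\,\mathrm{Re}\,p$ and $|q|^2\le4N^4\,\mathrm{Re}\,q$ on the circle. Let $\kappa=N^49^N$. Then $1-p/\kappa$ and $1-q/\kappa$ have modulus at most one on the closed disk, with equality only at $-1$ and at $1$ respectively. For $|\lambda|\le3$ we have $|pq|\le2(N+1)^29^{N-1}\le\kappa$, and hence
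$$\Big|\Big(1-\frac p\kappa\Big)\Big(1-\frac q\kappa\Big)\Big|=\Big|1-\frac{N+1}\kappa+\frac{pq}{\kappa^2}\Big|\le1-\frac N\kappa.\tag{11}$$

Put $a=1-2g$ and $j=\lceil1/g\rceil$, and define $G$ by
$$G_{12}=\Big(1-\frac{q\circ b_a}\kappa\Big)^{j\kappa},\qquad G_{21}=\Big(1-\frac{p\circ b_a}\kappa\Big)^{j\kappa},\qquad G_{11}=G_{22}=0.$$
For $|\lambda|\le1/(1-g)$, (3) gives $|b_a(\lambda)|\le3$, and (11) then gives $|G_{12}G_{21}|\le e^{-jN}<(1-g)^2$. As $\rho(A)\le a$, (2) shows $\mu(H)\le1-g$ for the structure $\mathrm{diag}(\lambda I,\delta_1,\delta_2)$.

Since $c\ge1/(2g)$ and $1/g\le j\le2/g$, we have
$$|G_{12}'(1)|=jc\,p'(1)\ge\frac{N^2}{6g^2},\qquad|G_{21}'(-1)|=\frac{3j}{2c}\le6.$$
Now (10) yields $\varepsilon(M)\le42g^2/N^2$.

The degree of $G$ is at most $2j\kappa N\le4N^59^N/g\le e^{5N}/g$. Let $n\ge g^{-2}$. If $\log n\ge20$, take the largest even $N\le(\log n)/10$. The degree is then at most $n$ and $N\ge(\log n)/20$, so $\tau(g)$ is at most an absolute multiple of $g^2/\log^2n$. If $\log n<20$, then $g>e^{-10}$ and the same conclusion follows from $\tau\le1$.

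Up to scalar factors, $x_+$ and $x_-$ are the only modes, and (1) forces them to have equal weights. By Lemma 3 the certificate is therefore unique up to a factor. No other dual solution has a larger defect that would reveal the gap.

**Example 4: Two repeated blocks.** Let $a=1-g$, $L=\lfloor n/2\rfloor$ and
$$p=\Big(\frac{1+b_a}2\Big)^L,\qquad q=\frac{1-b_a}2,\qquad G=\begin{pmatrix}p\\q\end{pmatrix}\begin{pmatrix}q&-p\end{pmatrix}.$$
The degree of $G$ is at most $2L\le n$, and $\|G\|=|p|^2+|q|^2\le1$ on the disk. Since $G^2=0$, (2) gives $\mu(H)=\rho(A)\le1-g$ for the structure $\mathrm{diag}(\lambda I,\delta I_2)$. Moreover $|G_{12}'(1)|=Lc$ and $|G_{21}'(-1)|=1/c$. Hence (10) shows $\tau(g)\le2/(Lc)\le6g/n$.

**Example 5: Three real parameters.** For real scalar blocks, the standard multipliers add the condition that $[HM]_{kk}$ be real (Meinsma *et al.*, 1997). Let $\Pi$ be the cyclic shift on $\mathbb C^3$, with unit eigenvectors $x,v$ for the eigenvalues $1$ and $\omega=e^{2\pi i/3}$. For $0<\varepsilon<1$ put
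$$\alpha=\arg(1+\varepsilon\omega)\in(0,\pi/3),\qquad H=e^{-i\alpha}\Pi,\qquad M=xx^*+\varepsilon vv^*.$$
Then $\|H\|=1$, $HMH^*=M$ and $[HM]_{kk}=|1+\varepsilon\omega|/3$. The relaxation thus has the value one and a certificate of defect $\varepsilon$. However, $\det(I-\Delta H)=1-e^{-3i\alpha}\delta_1\delta_2\delta_3$ has no real zero. The real structured singular value vanishes however small $\varepsilon$ is. This reflects the known discontinuity of real robustness margins (Barmish *et al.*, 1990).

## 5. CONCLUSIONS

For optimally scaled problems with complex blocks, the rank one principle survives a small defect of the certificate, with a gap of at most $2\nu\varepsilon$. The admissible defect is of order $g$, $g^2/\log^2n$ or $g/n$ for no, one or several repeated blocks. The second order has been shown to be sharp for $n\ge g^{-2}$. With three real parameters the principle admits no such extension. We have not determined the best dependence on the number of blocks, nor the order for one repeated block of size $n<g^{-2}$.

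## 6. AUXILIARY RESULTS

In Lemmas 3–5 the first block is repeated and of size $n$, $\|H\|\le1$ and $\rho(A)<1$.

*Lemma 3.* The modes of frequency $\lambda$ correspond to the vectors $s$ with $\|G(\lambda)s\|=\|s\|$. They satisfy
$$t=G(\lambda)s,\qquad s=G(\lambda)^*t,\qquad\|\xi\|^2=\lambda\,t^*G'(\lambda)s.$$
Every certificate is a finite sum of dyads $x_lx_l^*$ of modes $x_l$.

**Proof.** The equation defining a mode $x$ means $\xi=\lambda(I-\lambda A)^{-1}Bs$ and $t=G(\lambda)s$. The contractions $G(\lambda)$ and $H$ preserve the norms of $s$ and $x$. Hence $s=G(\lambda)^*t$ and $x=H^*Hx$. The first row of the latter equation gives $t^*C=\xi^*(I-\lambda A)$. Since $G'(\lambda)=C(I-\lambda A)^{-2}B$, the formula for $\|\xi\|^2$ follows.

Let $M=WW^*$ be a certificate and $Z=HW$. By (1) the first block rows satisfy $W_1W_1^*=Z_1Z_1^*$, so $W_1=Z_1U$ for some unitary $U$. Multiplying $W$ from the right by a unitary matrix, we can assume that $U$ is diagonal. Since $\mathrm{Tr}(ZZ^*)=\mathrm{Tr}(WW^*)$, the contraction $H$ preserves the norm of each column of $W$. These columns are thus modes. ∎

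*Lemma 4.* Let $|K_r|=1$ and $\mu(H)\le1-g$ with $0<g\le1/2$. There exist $r\in(0,1]$ and $K\ge1$, depending only on $m$, such that (8) holds for some real $\Psi=\mathrm{diag}(\psi_kI)$ and $\eta=rg/(6(5+\log n))$.

**Proof.** By (2), $G$ is holomorphic for $|\lambda|<1/(1-g)$ and satisfies $\mu(G(\lambda))\le1$ there, with respect to the full blocks.

Let $\bar a_1,\dots,\bar a_n$ be the eigenvalues of $A$. Then $G/\prod_lb_{a_l}$ is a polynomial of degree at most $n$ divided by $\prod_l(\lambda-a_l)$. It is holomorphic for $|\lambda|\ge1$, including $\infty$, and is hence bounded by one there. Since $|a_l|\le1-g$, (3) gives $\|G(\lambda)\|\le3^n$ for $|\lambda|\le1+g/2$.

Put $\ell=5+\log n$ and $\lambda=e^{g\zeta/(6\ell)}$. Then $|\zeta|\le2\ell$ implies $|\lambda|<1+g/2$, and $\mathrm{Re}\,\zeta\le0$ means $|\lambda|\le1$. For a cycle $k_1,\dots,k_q$ and $K_0$ as in Lemma 6, the functions
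$$u_l(\zeta)=\log\|G_{k_{l+1}k_l}(\lambda)\|-\log K_0$$
satisfy the hypotheses of Lemma 7. Let $r=\min_{q\le m}r_q$. It follows that the numbers $\alpha_{jk}=\max_{|\zeta|\le\eta}\log\|G_{jk}(e^\zeta)\|$ have mean at most $1+\log K_0$ along every cycle. By (12) below there is $\Psi$ for which all blocks of the matrix in (8) have norm at most $eK_0$. We can take $K=meK_0$. ∎

*Lemma 5.* If (8) holds with $0<\eta\le1$, every mode satisfies (9).

**Proof.** Let the mode have the data $\lambda_0,s,t$ and $d=\|\xi\|^2$, and denote the left-hand side of (9) by $\beta$. Consider
$$\Phi(\lambda,\theta)=K^{-\theta}\,t^*e^{\theta\Psi}G(\lambda)e^{-\theta\Psi}s.$$
We have $|\Phi|\le\|s\|^2$ if $\mathrm{Re}\,\theta=0$ and $|\lambda|\le1$. By (8) the same holds if $\mathrm{Re}\,\theta=1$ and $\lambda=e^\zeta$ with $|\zeta|\le\eta$. At $(\lambda_0,0)$, Lemma 3 gives
$$\Phi=\|s\|^2,\qquad\lambda\,\partial_\lambda\Phi=d,\qquad\partial_\theta\Phi=\beta.$$

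*Case 1: $|\arg\lambda_0|\le\eta/2$.* On the half-disk $|\zeta|<\eta/2$, $\mathrm{Re}\,\zeta>0$, let $\theta(\zeta)=\frac4\pi\arctan(2\zeta/\eta)$. Its real part lies in $[0,1]$, vanishes on the diameter and equals one on the arc. The function $\Phi(\lambda_0e^\zeta,\theta(\zeta))$ is bounded and holomorphic. Its modulus is at most $\|s\|^2$ on the boundary, apart from the two corners, and hence also inside. Differentiation at $0$ along the positive axis gives $d+8\beta/(\pi\eta)\le0$. Therefore $\beta\le-d\eta/3$.

*Case 2: $\eta/2<|\arg\lambda_0|\le\pi$.* Let $\theta(\lambda)$ be holomorphic on the unit disk, with real part equal to the harmonic measure of the arc $|\arg\lambda|\le\eta/2$. It extends holomorphically to $\lambda_0$, and we normalize it by $\theta(\lambda_0)=0$. By the Poisson formula, the outward derivative of $\mathrm{Re}\,\theta$ at $\lambda_0$ is $-\chi$, where
$$\chi=\frac1\pi\int_{-\eta/2}^{\eta/2}\frac{d\phi}{|e^{i\phi}-\lambda_0|^2}\ge\frac{\eta}{4\pi|1-\lambda_0|^2}.$$
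As before, $|\Phi(\lambda,\theta(\lambda))|\le\|s\|^2$ on the disk. Radial differentiation at $\lambda_0$ gives $d-\beta\chi\ge0$, and thus $\beta\le4\pi d|1-\lambda_0|^2/\eta$. Since $|1-\lambda_0|\ge\eta/\pi$ and $4\pi+\pi^2/3<16$, we obtain (9). ∎

A *cycle* is a list of $q\ge1$ distinct indices $k_1,\dots,k_q$, with $k_{q+1}=k_1$. Suppose that the numbers $\alpha_{jk}\in[-\infty,\infty)$ satisfy $\sum_l\alpha_{k_{l+1}k_l}\le q\gamma$ for all cycles. Then there are real $\psi_k$ with
$$\alpha_{jk}+\psi_j-\psi_k\le\gamma\qquad\text{for all }j,k.\tag{12}$$
Indeed, give the edge $k\to j$ the weight $\alpha_{jk}-\gamma$, and let $\psi_k$ be the largest weight of a possibly empty path starting at $k$.

*Lemma 6.* There is $K_0\ge1$, depending only on $m$, with the following property. If $\mu(G)\le1$ for a structure of at most $m$ full blocks, then $\prod_{l=1}^q\|G_{k_{l+1}k_l}\|\le K_0^q$ for every cycle.

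**Proof.** Compress $G$ as in the proof of Theorem 1, using leading singular vectors of the blocks on the cycle. This reduces the claim to scalar blocks. Let $\beta$ be the largest geometric mean of the $|G_{jk}|$ along a cycle, and assume $\beta>0$. By (12), $G/\beta$ is diagonally similar to a matrix whose entries have modulus at most one, with equality along some cycle.

These matrices form a compact set on which $\mu$ is continuous, so it suffices to show that $\mu$ is positive on it. A shortest cycle of nonzero entries has no chords and hence gives a nonzero principal minor. Then $\det(I-\Delta G)$ is a non-constant polynomial and has a zero. ∎

*Lemma 7.* For each $q$ there is $r_q\in(0,1]$ with the following property. Let $\ell\ge5$ and let $u_1,\dots,u_q$ be subharmonic near the disk $|\zeta|\le2\ell$. Suppose that on this disk $\sum_lu_l\le0$ and $u_l\le e^\ell$, and that $u_l\le0$ wherever $\mathrm{Re}\,\zeta\le0$. Then
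$$\sum_{l=1}^q\ \max_{|\zeta|\le r_q}u_l(\zeta)\le1.$$

**Proof.** We can assume that no $u_l$ is identically $-\infty$. Let $h_l$ be the Poisson integral of $u_l$ over $|\zeta|=2\ell$, so that $u_l\le h_l\le e^\ell$. The functions $v_0=\sum_lh_l$ and $v_l=u_l-h_l$ are subharmonic and nonpositive. Put
$$a_l=-\max_{|\zeta|\le1}v_l,\qquad a=\sum_{l=0}^qa_l,\qquad V=\sum_{l=0}^q|v_l|.$$
The sub-mean value inequality on disks of radius $R+1$ around the maximizers gives, for the area integral,
$$\int_{|\zeta|\le R}V\le\pi(R+1)^2a\qquad\text{for }R\le\ell+2.\tag{13}$$
For $\mathrm{Re}\,\zeta\le0$ we have $h_l\le|v_l|$. Since $h_l=v_0-\sum_{j\ne l}h_j$, we get $|h_l|\le V$ there, and $|h_l|\le V+qe^\ell$ everywhere.

The function $F_l=2\,\partial h_l/\partial\zeta$ is holomorphic. Its modulus $|\nabla h_l(\zeta)|$ is at most an absolute constant times the integral of $|h_l|$ over the unit disk around $\zeta$. Consider $F_l(\zeta)/(\zeta+2)^2$ on the half-disk $|\zeta+1|\le\ell$, $\mathrm{Re}\,\zeta\ge-1$. On the diameter $|\zeta+2|=|\zeta|\ge1$, so (13) bounds this function by $C(1+a)$. On the arc, (13) bounds it by $C(1+a)e^\ell$. Here $C$ depends only on $q$.

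At points with $|\zeta|\le1$, the harmonic measure of the arc is $\frac4\pi\mathrm{Re}\arctan\frac{\zeta+1}{\ell}\le3/\ell$. The two-constants theorem (Ransford, 1995) hence gives $|\nabla h_l|\le C'(1+a)$ for $|\zeta|\le1$, with $C'=9e^3C$. For $r_q=\min\{1,1/(qC')\}$ we conclude
$$\sum_{l=1}^q\max_{|\zeta|\le r_q}u_l\le-\sum_{l=1}^qa_l+v_0(0)+qr_qC'(1+a)\le-a+(1+a)=1.\qquad\blacksquare$$
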